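# The Price of Leaf-Wise Lyapunov Constraints in Controller Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** RMPflow–CLF stabilizes a composed robot controller by imposing a control Lyapunov function (CLF) constraint on every subtask. A single constraint on the total energy would also give stability. We determine what is lost by imposing the constraints separately. We assume position-dependent metrics, sufficiently regular convex decay rates, and a region on which the task Jacobians have constant ranks and a constant coupling pattern. Take a smooth, finite-horizon reference that satisfies the single constraint strictly, and track it under the subtask constraints with acceleration at most $L$. Task trees fall into exactly four classes. For large $L$, the least position error is respectively zero, $O(L^{-3})$, $O(L^{-1})$, or, for some references, bounded away from zero. Both exponents are attained. The first two bounds are for references that stay in an explicit open dense set of states. For planar teams with relative-position subtasks and constant metrics, exact tracking of these references corresponds to rigidity of the interaction graph, and approximate tracking to the absence of a cut vertex.

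## I. Introduction

A robot controller is often assembled from parts, one for each subtask. RMPflow [2] places the subtasks at the leaves of a tree and combines their forces at the root. Li, Cheng, Boots and Egerstedt [1] showed that the combined system dissipates an energy whenever each leaf obeys a CLF constraint. Their algorithm, RMPflow–CLF, accepts any nominal controller at a leaf and changes it as little as that constraint permits. They observe that one constraint at the root would also give stability. They prefer the leaf constraints, which let each subtask be designed and tested alone.

Later work enlarges the class of policies that compose stably, using learned weights [4], pullback bundles [5] and fabrics [6], [7]. Steering by forces that do no work is central to [7] and to passive velocity field control [8], where the work is counted for the robot as a whole. We know of no result that determines which motions remain when the work must be counted separately at every leaf of a given tree.

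We therefore ask two questions:

- When do the leaf constraints allow the same motions as the root constraint?
- When they do not, how closely can the missing motions be imitated, and with what acceleration?

The answers depend on three nested conditions, (R) ⇒ (V) ⇒ (C). Condition (R) is a rank inequality over all partitions of the leaves. Condition (V) asks that the leaves of rank at least two span all directions and be connected through the inertia matrix. Condition (C) also lets scalar leaves provide the connections.

Under the assumptions of Section II, we prove the following for smooth references that satisfy the root constraint strictly. Here $L$ is a large bound on the acceleration, and a *regular* reference is one that stays in the open dense set of states defined in Section III-C.

| Condition | If it holds | If it fails, some regular reference has |
|---|---|---|
| (R) | regular references are reproduced exactly | error at least $cL^{-3}$ |
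| (V) | regular references have error $O(L^{-3})$ | error at least $cL^{-1}$ |
| (C) | all references have error $O(L^{-1})$ | error at least $c$ |

The upper bounds use time-dependent nominal controllers, such as a planner would supply. The lower bounds hold for all nominal controllers.

Several ingredients are borrowed. Exact reproduction rests on a dimension formula of Lovász [9], [11], whose link with plane rigidity is due to Lovász and Yemini [10]. Generating Lie brackets by oscillation is classical [12], [13], and its cost for driftless systems is studied in [14]. Our use of scalar leaves is a mechanical analogue of the fact that projections can enlarge a control algebra [15]. The contribution here is the classification, with matching upper and lower bounds.

## II. Background

### A. RMPflow with CLF Constraints

The configuration $q$ lies in an open set $\mathcal C\subset\mathbb R^d$, with $d\ge2$. Leaf $k\in\{1,\dots,K\}$ has a coordinate $z_k=\psi_k(q)$, a Jacobian $J_k\neq0$, a metric $G_k(z_k)\succ0$ and a potential $\Phi_k(z_k)$, all smooth. Given leaf forces $f_k$, RMPflow produces

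$$M\ddot q=\sum_kJ_k^\top(f_k-G_k\dot J_k\dot q),\qquad M=\sum_kJ_k^\top G_kJ_k. \tag{1}$$

RMPflow–CLF projects each nominal force onto the *leaf constraint*

$$\dot z_k^\top(f_k+\nabla\Phi_k+\xi_k)\le-\alpha_k(|\dot z_k|), \tag{2}$$

where $\xi_k=\dot G_k\dot z_k-\frac12\nabla_{z_k}(\dot z_k^\top G_k\dot z_k)$ and $\alpha_k$ is of class $\mathcal K$.

Let $\Phi=\sum_k\Phi_k\circ\psi_k$ and $V=\frac12\dot q^\top M\dot q+\Phi$. The left sides of (2) add up to $\dot V$ [1, Lemma III.1]. Summing (2) therefore gives the *root constraint*

$$\dot V\le-\sum_k\alpha_k(|\dot z_k|). \tag{3}$$

For a set $\mathcal B$ of leaves, let $r(\mathcal B)$ be the rank of their stacked Jacobians. A leaf is *scalar* if its rank is one, and a *vector leaf* otherwise. The *coupling graph* joins distinct leaves $k,l$ when $J_kM^{-1}J_l^\top\ne0$. We assume throughout:

- **(A1)** $M\succ0$ on $\mathcal C$.
- **(A2)** Each $\alpha_k$ is convex and smooth on $(0,\infty)$, and $\beta_k(y)=\alpha_k(|y|)y/|y|^2$, with $\beta_k(0)=0$, is locally Lipschitz. Quadratic rates qualify.
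- **(A3)** The ranks $r(\mathcal B)$ and the coupling graph are constant on $\mathcal C$.

Ranks are lower semicontinuous, so for any tree satisfying (A1), assumption (A3) holds near every point of an open dense set.

### B. Admissible Motions and Tracking Error

Write $f_k=-\nabla\Phi_k-\xi_k-\beta_k(\dot z_k)+g_k$, so that (2) reads $\dot z_k^\top g_k\le0$. Put

$$N=M^{-1/2},\quad p=N^{-1}\dot q,\quad R_k=\operatorname{im}(NJ_k^\top),\quad w_k=NJ_k^\top g_k\in R_k .$$

Then $p\cdot w_k=\dot z_k^\top g_k$, and (1) becomes

$$\dot q=N(q)p,\qquad \dot p=H(q,p)+w,\qquad w=\sum_kw_k. \tag{4}$$

The drift $H$ is locally Lipschitz, and it is smooth where all $\dot z_k\neq0$. Moreover,

$$V=\tfrac12|p|^2+\Phi,\qquad \dot V=-\alpha(q,p)+p\cdot w, \tag{5}$$

where $\alpha=\sum_k\alpha_k(|J_kNp|)$ is convex in $p$.

Let $P_k$ be the orthogonal projector onto $R_k$. Two leaves are adjacent exactly when $R_k\not\perp R_l$. The matrices $E_k=NJ_k^\top G_kJ_kN$ satisfy

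$$E_k\succeq0,\qquad \operatorname{im}E_k=R_k,\qquad \sum_kE_k=I. \tag{6}$$

A *motion* is a curve $q:[0,T]\to\mathcal C$ with Lipschitz velocity. It determines $p$ and $w$ through (4). The root constraint says $p\cdot w\le0$. A motion is *leaf-admissible* if, almost everywhere,

$$w\in\Gamma(q,p):=\sum_k\{w_k\in R_k:\ p\cdot w_k\le0\}.$$

Every motion produced by RMPflow–CLF is leaf-admissible. Conversely, take a leaf-admissible motion and use its own leaf forces as time-dependent nominal forces. The projection leaves them unchanged along the motion, which is thus a closed-loop solution.

A *reference* is a smooth motion $\bar q$ with $\bar p\cdot\bar w<0$ on $[0,T]$. In particular, it is never at rest. Bars denote values along it. Its *tracking error* is

$$\operatorname{err}(L)=\inf\|q-\bar q\|_\infty ,$$

where the infimum is over leaf-admissible motions that have the same initial state as $\bar q$ and satisfy $\|\ddot q\|_\infty\le L$. Constants $c,C>0$, and those in $O(\cdot)$, may depend on the tree and the reference.

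### C. Subspaces and Generic Hyperplanes

Define

$$\rho=\min_{\mathcal P}\sum_{\mathcal B\in\mathcal P}\big(r(\mathcal B)-1\big),$$

where $\mathcal P$ ranges over the partitions of the leaves into nonempty blocks. The one-block partition shows that $\rho\le d-1$.

**Theorem II.1** (Lovász [9]; see [11, Sections 5–7]). *Let $R_1,\dots,R_K$ be nonzero subspaces of $\mathbb R^d$, and let $r(\mathcal B)=\dim\sum_{k\in\mathcal B}R_k$. For all $p$ outside a proper algebraic set, $\dim\sum_k(R_k\cap p^\perp)=\rho$.*

The dimension is at most $\rho$ whenever all $P_kp\ne0$, since a block $\mathcal B$ then contributes at most $r(\mathcal B)-1$. The number $\rho$ is computable in polynomial time [11].

## III. The Geometry of the Leaf Constraints

### A. Three Conditions

- **(R)** $\rho=d-1$.
- **(V)** The vector leaves have joint rank $d$ and induce a connected subgraph of the coupling graph.
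- **(C)** The vector leaves have joint rank $d$, and the whole coupling graph is connected.

Let $U_1,\dots,U_m$ be the spans of the $R_k$ over the components of the subgraph of vector leaves. These spaces are mutually orthogonal, and each has dimension at least two.

**Lemma III.1.** *(R) ⇒ (V) ⇒ (C). The coupling graph is connected if and only if $r(\mathcal B)+r(\mathcal B^c)>d$ for every nonempty proper set $\mathcal B$ of leaves. Hence (R) and (C) do not depend on the metrics.*

*Proof.* Partition the leaves into the $m$ components and the scalar singletons. Then (R) gives $\sum_i(\dim U_i-1)\ge d-1$. Since $\sum_i\dim U_i\le d$, this forces $m=1$ and $U_1=\mathbb R^d$, which is (V). Under (V), every scalar leaf is adjacent to a vector leaf, so (C) holds.

If no edge leaves $\mathcal B$, the spans belonging to $\mathcal B$ and $\mathcal B^c$ are orthogonal, and their dimensions add to $d$. Conversely, suppose the dimensions add to $d$. The spans are then complementary. By (6), $\sum_{k\in\mathcal B}E_k$ is the projection onto the first along the second. This matrix is symmetric, so the spans are orthogonal. ∎

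### B. A Bracket Lemma

For a subspace $W$, let $\mathfrak{so}(W)$ be the skew matrices with image in $W$. If $p\not\perp W$, then $\mathfrak{so}(W)p=W\cap p^\perp$. Thus the forces $Ap$ with $A\in\mathfrak{so}(R_k)$ are exactly those by which a moving leaf $k$ does no work. The next lemma shows that one layer of commutators supplies all other workless forces.

**Lemma III.2.** *Let $W_1,\dots,W_n$ be subspaces of dimension at least two, with sum $W$.*

*(a) If $W_k\not\perp W_l$, then $\mathfrak{so}(W_k)p\not\perp\mathfrak{so}(W_l)p$ for all $p\in W$ outside a proper algebraic subset of $W$.*

*(b) Let $p\in W$ be orthogonal to no $W_k$. Suppose the graph joining $k,l$ when $\mathfrak{so}(W_k)p\not\perp\mathfrak{so}(W_l)p$ is connected. Then the vectors $Ap$ and $[A,B]p$, for $A,B\in\bigcup_k\mathfrak{so}(W_k)$, span $W\cap p^\perp$.*

*Proof.* (a) The products $Ap\cdot Bp$ are polynomials in $p$, so one good $p$ suffices. Choose unit vectors $x\in W_k$ and $y\in W_l$ that maximize $x\cdot y>0$. The projection of $y$ onto $W_k$ is parallel to $x$, and that of $x$ onto $W_l$ is parallel to $y$.

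Choose unit vectors $x'\in W_k\cap x^\perp$ and $y'\in W_l\cap y^\perp$ with $x'\cdot y'\ge0$. Both are orthogonal to $x$ and to $y$. The vector $p=x'+y'$ is orthogonal to neither subspace. Hence $x\in\mathfrak{so}(W_k)p$ and $y\in\mathfrak{so}(W_l)p$.

(b) The listed vectors lie in $W\cap p^\perp$. Let $u\in W$ be orthogonal to all of them. Since $u\perp W_k\cap p^\perp$, there is $\lambda_k$ with $u-\lambda_kp\perp W_k$. For $A\in\mathfrak{so}(W_k)$ and $B\in\mathfrak{so}(W_l)$,

$$0=u\cdot[A,B]p=-Au\cdot Bp+Bu\cdot Ap=(\lambda_l-\lambda_k)\,Ap\cdot Bp .$$

By connectedness, all $\lambda_k$ equal one number $\lambda$. Then $u-\lambda p$ lies in $W$ and is orthogonal to $W$, so $u=\lambda p$. ∎

### C. Exact Reproduction

Put $S_k=R_k\cap p^\perp$ and $S=\sum_kS_k$. A state $(q,p)$ is *regular* if

1. $P_kp\neq0$ for every $k$, that is, every leaf is moving;
2. $\dim S=\rho$;
3. $S_k\not\perp S_l$ for all adjacent vector leaves $k,l$.

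Regular states form an open set. By Theorem II.1 and Lemma III.2(a), at each $q$ they include all $p$ outside a proper algebraic set. A reference is *regular* if all its states are.

The cone $\Gamma$ is polyhedral. Intersecting the polars of its summands gives its polar:

$$\Gamma^\circ=\{u:\ P_ku=\lambda_kP_kp\text{ for some }\lambda_1,\dots,\lambda_K\ge0\}. \tag{7}$$

At a regular state, $S^\perp$ has the same description without the sign condition.

We will use one family of test references. Let $(q_0,p_0)$ be regular and let $u$ not be parallel to $p_0$. Choose a skew matrix $\Omega$ with $u\cdot\Omega p_0>0$. Let $q^\gamma$ be the motion from $(q_0,p_0)$ with

$$w=\Omega p-\gamma p. \tag{8}$$

For small $T$ and small $\gamma>0$, it is a regular reference with $u\cdot w>0$ throughout.

**Proposition III.3.** *If (R) holds, then $\Gamma=\{w:p\cdot w\le0\}$ at every regular state, so every regular reference is leaf-admissible. If (R) fails, some regular reference is not leaf-admissible.*

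*Proof.* We always have $S\subset\Gamma$, and $-p=-\sum_kE_kp\in\Gamma$ by (6). Under (R), $S=p^\perp$, which proves the first claim.

If (R) fails, then at a regular state $S^\perp$ contains a vector $u$ not parallel to $p$. Adding a multiple of $p$ makes all its multipliers $\lambda_k$ positive. At nearby states, the projection of $u$ onto $S^\perp$ still has positive multipliers and so lies in $\Gamma^\circ$. The reference (8) therefore has $w\notin\Gamma$ for small times. ∎

## IV. Tracking Under the Leaf Constraints

### A. Tracking by Vibration

**Proposition IV.1.** *Under (V), every regular reference has $\operatorname{err}(L)=O(L^{-3})$. The tracking motion can also be made to match the final state of the reference.*

*Proof.* Let $A_1(q),A_2(q),\dots$ list the matrices $P_k\Omega P_k$, where $k$ is a vector leaf and $\Omega$ runs through a basis of the skew matrices. By Lemma III.2(b), the vectors $\bar A_i\bar p$ and $[\bar A_i,\bar A_j]\bar p$ span $\bar p^\perp$ at every time. A pseudoinverse then gives smooth coefficients with

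$$\bar w=-\gamma\bar p+\sum_ic_i\bar A_i\bar p+\sum_{i<j}c_{ij}[\bar A_i,\bar A_j]\bar p,\qquad\gamma(t)>0. \tag{9}$$

Choose distinct integers $\omega_{ij}\ge2$ and set

$$X(t,\theta,q)=\sum_{i<j}\Big(\frac{2c_{ij}(t)}{\omega_{ij}}\sin(\omega_{ij}\theta)\,A_i+(\cos\omega_{ij}\theta-\cos\theta)\,A_j\Big).$$

Write $\langle\cdot\rangle$ for the mean over $\theta$, and $\partial_\theta^{-1}$ for the mean-zero primitive. We have $X=0$ at $\theta=0$, and

$$\langle X\rangle=0,\qquad \langle X_\theta X\rangle=\sum_{i<j}c_{ij}[A_i,A_j]. \tag{10}$$

Let $\bar X=X(t,\theta,\bar q(t))$ and $b=\partial_\theta^{-1}\big(\bar X_\theta\bar X-\langle\bar X_\theta\bar X\rangle\big)\bar p$. For small $\eta>0$, substitute $\theta=t/\eta^2$ and define

$$q=\bar q+\bar N\big(\eta^3\,\partial_\theta^{-1}\bar X\bar p+\eta^4\,\partial_\theta^{-1}b\big)+\zeta .$$

The term $\zeta$ corrects the initial state. Without it, the initial errors are $\Delta q=O(\eta^3)$ and $\Delta\dot q=O(\eta^2)$, because $X=0$ at $\theta=0$. Take $\zeta=-\chi(t/\eta)(\Delta q+t\Delta\dot q)$, where $\chi$ is a smooth cutoff equal to one near zero. Then $\zeta$, $\dot\zeta$ and $\ddot\zeta$ are $O(\eta^3)$, $O(\eta^2)$ and $O(\eta)$. If $T/\eta^2\in2\pi\mathbb Z$, the final state can be corrected in the same way.

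Differentiation gives

$$p=\bar p+\eta\bar X\bar p+O(\eta^2),\qquad \dot p=\dot{\bar p}+\eta^{-1}\bar X_\theta\bar p+b_\theta+O(\eta).$$

Since $q-\bar q=O(\eta^3)$, we also have

$$\eta^{-1}X_\theta p=\eta^{-1}\bar X_\theta\bar p+\bar X_\theta\bar X\bar p+O(\eta),\qquad H=\bar H+O(\eta).$$

Combining these with (9) and (10) yields

$$w=\eta^{-1}X_\theta p+\sum_ic_iA_ip+(y-\gamma p),\qquad y=O(\eta).$$

The first two terms are sums of workless leaf forces at the actual state $(q,p)$. Split the third as $\sum_kE_k(y-\gamma p)$. By regularity, each $p\cdot E_kp$ is bounded away from zero, so $p\cdot E_k(y-\gamma p)<0$ for small $\eta$.

The motion is therefore exactly leaf-admissible. Its acceleration is $O(1/\eta)$ and its error is $O(\eta^3)$. Choose $\eta$ of order $1/L$. ∎

### B. Tracking by Locking Scalar Leaves

A moving scalar leaf can only brake. A scalar leaf at rest can exert any force, since that force does no work. We use such a leaf as a clutch between the spaces $U_i$. The first step is a uniform form of controllability on spheres.

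**Lemma IV.2.** *Let $W_1(q),\dots,W_n(q)$ be subspaces of dimension at least two. Suppose that they and their sum $W(q)$ depend continuously on $q$ in a compact set, and that the graph joining non-orthogonal pairs is always connected. Then any vector of $W(q)$ can be carried to any other of the same length by a uniformly bounded number of rotations $e^B$, with $B\in\bigcup_k\mathfrak{so}(W_k(q))$ and $\|B\|\le\pi$.*

*Proof.* Every rotation of $W_k$ has a logarithm of norm at most $\pi$, so only the number of rotations matters. By compactness, it suffices to treat $q$ near a point $q_0$. After conjugating by a continuous family of orthogonal maps, we may assume that $W$ is fixed.

By Lemma III.2, at $q_0$ the fields $x\mapsto Bx$ and their brackets span the tangent space on a nonempty open subset $\mathcal O$ of the unit sphere of $W$. We now use Krener's argument [16]. Fix $x_0\in\mathcal O$. Among all maps $F(t)=e^{t_jB_j}\cdots e^{t_1B_1}x_0$ and all $t$ with $F(t)\in\mathcal O$, maximize the rank of $DF(t)$. Near that $t$ the rank is constant, so the local image is a submanifold. Every field $Bx$ is tangent to it, since otherwise one more factor would raise the rank. The brackets are then tangent too, so $F$ is a submersion at $t$.

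Replace each $B_i$ by its compression to the corresponding $W_k(q)$. This is a small $C^1$ perturbation of $F$. For all $q$ near $q_0$, its image thus contains a fixed closed ball $D$, with center $x_1$ and angular radius $\delta$. Every point of $D$ is reached from $x_1$ by $2j$ rotations.

If a product $g$ of $\ell$ rotations takes $x_1$ to $y$, then every point of the ball $gD$ around $y$ is reached by $\ell+2j$ rotations. Hence $2j\lceil\pi/\delta\rceil$ rotations reach the whole sphere from $x_1$, and twice as many join any two points. ∎

**Lemma IV.3.** *Assume (C). Fix a compact set of configurations and numbers $0<b_0<b_1$. Let $q_0$ lie in that set and let $b_0\le|p_1|\le|p_0|\le b_1$. For all small $\tau$, there is a leaf-admissible motion of duration $\tau$ from $(q_0,p_0)$ with*

$$p=O(1),\qquad w_k=O(1/\tau),\qquad p(\tau)=p_1+O(\tau),$$

*uniformly in $q_0,p_0,p_1$.*

*Proof.* *Step 1: a plan at fixed $q_0$.* We allow three moves:

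- a *shrink* $p\mapsto e^{-\sigma}p$, with $\sigma\ge0$;
- a *turn* $p\mapsto e^Bp$, with $B\in\mathfrak{so}(R_k)$;
- a *locked turn* $p\mapsto e^{\Pi B\Pi}p$, with $B\in\mathfrak{so}(R_k)$ and $\Pi=I-P_s$, where $s$ is a scalar leaf and $P_sp=0$.

By (C), $\mathbb R^d=U_1\oplus\dots\oplus U_m$. By Lemma IV.2, turns can point the component of $p$ in each $U_i$ in any direction of $U_i$, while fixing the other components.

Suppose a scalar leaf $s$ is adjacent to vector leaves $k,l$ with $R_k\subset U_i$, $R_l\subset U_j$ and $i\ne j$. Let the unit vector $a$ span $R_s$. It lies in neither $R_k$ nor $R_l$, so $\Pi$ is injective on both. The space $W=\Pi R_k+\Pi R_l$ has the constant dimension $r(\{k,l,s\})-1$. Its two summands are not orthogonal, because

$$\Pi x\cdot\Pi y=-(a\cdot x)(a\cdot y)\qquad(x\in R_k,\ y\in R_l).$$

The map $B\mapsto\Pi B\Pi$ takes $\mathfrak{so}(R_k)$ onto $\mathfrak{so}(\Pi R_k)$ with a uniformly bounded inverse, and likewise for $l$. So Lemma IV.2 applies to locked turns in $W$.

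Choose unit vectors $e_\nu\in U_\nu\cap a^\perp$ for $\nu=1,\dots,m$, with $e_i\in R_k$ and $e_j\in R_l$. Then $e_i,e_j\in W$, and the other $e_\nu$ are orthogonal to $W$. Turn $p$ into the form $\sum_\nu c_\nu e_\nu$, which is orthogonal to $a$. Locked turns can now replace $c_ie_i+c_je_j$ by $(c_i^2+c_j^2)^{1/2}e_j$ and fix the remaining terms.

Such scalar leaves connect all the $U_i$. Otherwise the leaves would split into two nonempty, mutually orthogonal groups, contrary to (C). Working along a spanning tree, we can move all of $p$ into a fixed direction of $U_1$. These moves are reversible. Hence a bounded number of moves with bounded generators, ending with a shrink, takes $p_0$ to $p_1$.

*Step 2: execution.* Let $n$ bound the number of moves, and put $\tau'=\tau/(2n)$. All forces below are leaf-admissible. Thus $\frac{d}{dt}|p|\le|H|$, so $p=O(1)$ and $q=q_0+O(\tau)$.

For a shrink, apply $w_k=-\sigma E_k(q)p/\tau'$ at every leaf for time $\tau'$. For a turn, apply $w_k=P_k(q)BP_k(q)p/\tau'$ for time $\tau'$. By Gronwall's inequality, each of these keeps the deviation from the plan of order $\tau$.

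For a locked turn, extend $a$ to a smooth unit vector spanning $R_s(q)$, and put $y=a\cdot p$. On entry, $y=O(\tau)$. We have $\dot y=F+a\cdot w$, where $F=\dot a\cdot p+a\cdot H$ is a bounded function of the state. A sufficiently large $O(1)$ braking force at leaf $s$ brings $y$ to zero within time $\tau'$, and changes $p$ by $O(\tau)$. Then apply, for time $\tau'$,

$$w_k=P_kBP_kp/\tau',\qquad w_s=-(F+a\cdot w_k)\,a .$$

This keeps $y=0$, so neither force does work. The equation for $p$ is $\dot p=\Pi P_kBP_k\Pi\,p/\tau'+O(1)$, and Gronwall's inequality applies again.

Fill any remaining time with $w=0$. ∎

**Proposition IV.4.** *Under (C), every reference, regular or not, has $\operatorname{err}(L)=O(L^{-1})$.*

*Proof.* Divide $[0,T]$ into steps of length $h$. A subscript $j$ denotes the value at $t_j=jh$. Put $x_j=q_j-\bar q_j$. For a small gain $\kappa\in(0,1)$, define the target

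$$p_j^*=\bar p_j-\kappa\bar N_j^{-1}x_j/h .$$

On $[t_j,t_j+h^2]$, apply Lemma IV.3 with this target. Then use $w=0$ until $t_{j+1}$. We show by induction that this is possible, which requires $|p_j^*|\le|p_j|$. Initially $x_0=0$ and $p_0^*=p_0$.

While $|x_j|\le h$, and for small $\kappa$ and $h$, all states lie in a fixed compact set and $|p_j^*|\ge\frac12\min|\bar p|$. The constants below are then independent of $\kappa$, $h$ and $j$.

During a step, $p=p_j^*+O(h)$ except for a time $h^2$. Hence $q_{j+1}=q_j+h\bar N_jp_j^*+O(h^2)$, and for some constant $D$,

$$|x_{j+1}-(1-\kappa)x_j|\le Dh^2 .$$

Take $h\le\kappa/D$. The bound $|x_j|\le Dh^2/\kappa\le h$ then passes from $j$ to $j+1$. It also gives $x_{j+1}-x_j=O(h^2)$ and $p_j^*-\bar p_j=O(h)$. Consequently,

$$p_{j+1}=p_j^*+h\bar H_j+O(h^2),\qquad p_{j+1}^*=p_j^*+h(\bar H_j+\bar w_j)+O(\kappa h+h^2),$$

and so

$$|p_{j+1}^*|^2-|p_{j+1}|^2=2h\,\bar p_j\cdot\bar w_j+O(\kappa h+h^2).$$

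Since $\bar p\cdot\bar w\le-c$, this is negative for a small fixed $\kappa$ and all small $h$. The induction is complete.

The position error is $O(h^2)$ at and between the grid times, and the acceleration is $O(h^{-2})$. Choose $h$ of order $L^{-1/2}$. ∎

## V. Limits on Tracking

### A. Sharpness of the Two Rates

Let $q$ be a motion with $\|\ddot q\|_\infty\le L$, where $L\ge1$. Put $x=q-\bar q$ and $\varepsilon=\|x\|_\infty$. Taylor's formula gives $\|\dot x\|_\infty\le2\varepsilon/s+s\|\ddot x\|_\infty/2$ for $0<s\le T/2$. Taking $s=\sqrt{\varepsilon/L}$ shows that, for small $\varepsilon$,

$$\delta:=\|q-\bar q\|_\infty+\|p-\bar p\|_\infty\le C\sqrt{\varepsilon L}. \tag{11}$$

**Proposition V.1.** *For any tree, a regular reference that is not leaf-admissible has $\operatorname{err}(L)\ge cL^{-3}$ for $L\ge1$.*

*Proof.* At some time $t_0$ we have $\bar w\notin\Gamma$, so some $u_0\in\Gamma^\circ$ satisfies $u_0\cdot\bar w>0$. After adding a small multiple of $\bar p$, all multipliers of $u_0$ in (7) are positive.

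Let $u(q,p)$ be the projection of $u_0$ onto $S(q,p)^\perp$. Near the reference state at $t_0$, it is smooth and lies in $\Gamma^\circ$. Choose an interval $[t_1,t_2]$ on which the reference stays in this neighborhood and $\bar u\cdot\bar w\ge c$.

Let $q$ be leaf-admissible with $\delta$ small. On this interval $u(q,p)\cdot w\le0$ and $|w|\le CL$, so $\bar u\cdot w\le C\delta L$. Integration by parts gives

$$\int_{t_1}^{t_2}\bar u\cdot(\bar w-w)\,dt=\int_{t_1}^{t_2}\bar u\cdot\big(\dot{\bar p}-\dot p-\bar H+H\big)\,dt\le C\delta .$$

Together these imply $c(t_2-t_1)\le C\delta L$. Thus $\delta\ge c/L$, and (11) gives $\varepsilon\ge cL^{-3}$. ∎

For a smooth function $\phi(q,p)$, write $\mathcal L\phi=\nabla_q\phi\cdot Np+\nabla_p\phi\cdot H$. Along any motion,

$$\nabla_p\phi\cdot w=\dot\phi-\mathcal L\phi. \tag{12}$$

**Proposition V.2.** *If (C) holds and (V) fails, some regular reference has $\operatorname{err}(L)\ge c/L$ for $L\ge1$.*

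*Proof.* Here $m\ge2$. Let $P(q)$ be the orthogonal projector onto $U_1$, and put

$$\phi=\tfrac12|p|^2+\tfrac\mu2|Pp|^2,\qquad u=\nabla_p\phi=p+\mu Pp .$$

Fix a regular state and a small $\mu>0$. Near this state $u\in\Gamma^\circ$: its multipliers are $1$ or $1+\mu$ at vector leaves, and close to $1$ at scalar leaves. Regularity also gives $Pp\ne0$ and $Pp\ne p$, so $u$ is not parallel to $p$.

Take a short reference (8) along which $u\cdot w>0$. By (12), $\int_0^Tu\cdot w\,dt$ depends continuously on $(q,p)$ in the uniform norm. It is positive for the reference and nonpositive for nearby leaf-admissible motions. Hence $\delta\ge c$ for all leaf-admissible motions, and (11) gives the claim. ∎

### B. An Obstruction for Every Acceleration Bound

**Proposition V.3.** *If (C) fails, some regular reference has $\inf_L\operatorname{err}(L)>0$.*

*Proof.* *Step 1.* We construct a smooth $\phi$, a regular state $(q_0,p_0)$ and a number $b>|p_0|$ with two properties. The vector $\nabla_p\phi(q_0,p_0)$ is not parallel to $p_0$, and

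$$|\nabla_p\phi\cdot w_k|\le C\,|p\cdot w_k| \tag{13}$$

for all $k$, all $w_k\in R_k(q)$, all $q$ near $q_0$ and all $|p|\le b$.

If the coupling graph is disconnected, let $P$ project orthogonally onto the span of one component. Then $\phi=\frac12|Pp|^2$ works at any regular state, because $Pp\cdot w_k$ equals $p\cdot w_k$ or $0$.

Otherwise the vector leaves do not span. Let $P(q)\ne0$ project orthogonally onto the complement of their span. Call leaf $k$ *exposed* if $PR_k\ne0$. Exposed leaves are scalar, and by (A3) they are the same at every $q$. Fix $q_0$, and choose a unit vector $e\in\operatorname{im}P(q_0)$ that is orthogonal to no exposed $R_k$.

For small $\sigma>0$, put $b=1+\sigma$. Choose a regular $p_0$, not parallel to $e$, with $|p_0-e|<\sigma/2$. Let $\phi=\chi(P(q)p)$, where $\chi$ is smooth, is supported in the ball of radius $\sigma$ around $e$, and has gradient $e$ at $P(q_0)p_0$. Then $\nabla_p\phi(q_0,p_0)=e$.

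For an unexposed leaf, the left side of (13) is zero. Suppose $\nabla_p\phi\ne0$ and $|p|\le b$. Then $|Pp-e|\le\sigma$ and $|p-Pp|^2\le4\sigma$, so $p$ is close to $e$. Each exposed leaf thus satisfies $|p\cdot w_k|=|P_kp|\,|w_k|\ge c|w_k|$. This proves (13).

*Step 2.* Form the motions $q^\gamma$ of (8) with $u=\nabla_p\phi(q_0,p_0)$, and let $V_0$ be their initial energy. Take $T$ so small that $\nabla_p\phi\cdot w>0$ along $q^0$, and that $q^0$ stays in an open neighborhood of $q_0$ where (13) holds and $2(V_0-\Phi)<b^2$.

Suppose that $\inf_L\operatorname{err}(L)=0$ for $q^\gamma$, for all small $\gamma>0$. Then there are leaf-admissible motions $q^{(n)}$ from $(q_0,p_0)$ that converge uniformly to $q^0$. Since $V$ does not increase, $|p^{(n)}|\le b$ for large $n$. It follows that $p^{(n)}\to p^0$ weakly in $L^2$.

Integrating (5) twice shows that each $q^{(n)}$, and also $q^0$, satisfies

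$$\int_0^T\Big(\tfrac12|p|^2+\Phi(q)+(T-t)\big(\alpha(q,p)+|p\cdot w|\big)\Big)dt=TV_0 .$$

The integrals of $\Phi$ converge. Those of $|p|^2$ and $(T-t)\alpha$ are lower semicontinuous along the sequence, by convexity in $p$. For $q^0$ we have $p\cdot w=0$. The $L^2$ norms of $p^{(n)}$ must therefore converge to that of $p^0$, and we obtain

$$p^{(n)}\to p^0\ \text{strongly in }L^2,\qquad \int_0^T(T-t)\,|p^{(n)}\cdot w^{(n)}|\,dt\to0. \tag{14}$$

By (12), every motion from $(q_0,p_0)$ satisfies

$$\int_0^T(T-t)\,\nabla_p\phi\cdot w\,dt=\int_0^T\big(\phi-\phi(q_0,p_0)-(T-t)\mathcal L\phi\big)\,dt .$$

Along $q^{(n)}$, all the terms $p\cdot w_k$ are nonpositive, so (13) gives $|\nabla_p\phi\cdot w|\le C|p\cdot w|$. By (14), the left side tends to zero and the right side tends to its value for $q^0$. That value is positive, a contradiction. ∎

### C. The Classification

Lemma III.1 and the preceding propositions give the main result.

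**Theorem V.4.** *Consider a tree with position-dependent metrics that satisfies (A1)–(A3), with $d\ge2$. Exactly one of the following cases holds.*

1. *(R) holds. Every regular reference is leaf-admissible, so its error is zero for large $L$.*
2. *(V) holds and (R) fails. Every regular reference is either leaf-admissible or has $\operatorname{err}(L)=\Theta(L^{-3})$. The second alternative occurs.*
3. *(C) holds and (V) fails. Every reference has $\operatorname{err}(L)=O(L^{-1})$, and some regular reference has $\operatorname{err}(L)=\Theta(L^{-1})$.*
4. *(C) fails. Some regular reference has $\inf_L\operatorname{err}(L)>0$.*

*In particular, every reference can be tracked to arbitrary accuracy if and only if (C) holds.*

## VI. Multi-Robot Examples

### A. Relative-Position Subtasks

Consider planar robots $x_1,\dots,x_n$ and a fixed anchor $x_0$. Let $\mathcal G$ be a connected simple graph on $\{0,\dots,n\}$. Each edge carries a leaf $x_i-x_j$ with a constant metric. Then (A1) and (A3) hold everywhere.

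**Corollary VI.1.** *This tree is in case 1 if $\mathcal G$ is generically rigid in the plane, in case 4 if $\mathcal G$ has a cut vertex, and in case 2 otherwise.*

*Proof.* At a regular state, put $y=Nu$ and $y_0=0$. The condition $u\perp S$ says that $y_i-y_j$ is parallel to $\dot x_i-\dot x_j$ on every edge. Rotating each $y_i$ by a right angle gives the infinitesimal motions of the bar framework on $\mathcal G$ whose joints are the points $\dot x_i$, with joint $0$ pinned. So $\dim S^\perp=1$ exactly when this framework is infinitesimally rigid. Hence (R) is generic rigidity, as in [10].

There are no scalar leaves, so (V) and (C) coincide. The function $r$ is twice the rank function of the graphic matroid of $\mathcal G$. By Lemma III.1, (C) says that this matroid is connected. That holds exactly when $\mathcal G$ has no cut vertex [17]. ∎

The framework that matters is thus drawn in velocity space. For three robots and an anchor, a path leaves some references unreachable at any acceleration. Closing the path to a four-cycle gives the rate $L^{-3}$ for regular references. Adding a chord reproduces them exactly.

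### B. Goal and Distance Subtasks

The multi-robot goal-reaching tree of [1] has a planar goal leaf for each robot and scalar distance leaves for pairs. Consider this structure for $n\ge2$ robots and a connected graph of pairs. We take position-dependent metrics, on a region where (A3) holds.

The partition into singletons gives $\rho\le n<2n-1$. So (R) fails, even when every pair has a distance leaf. Each distance leaf makes the corresponding off-diagonal block of $M$ nonzero. Thus $M$, and hence $M^{-1}$, is not block diagonal for any split of the team. Condition (V) holds, and the tree is in case 2.

Reference [3] also defines a pairwise subtask on the product space $(x_i,x_j)$. With these leaves in place of the distances, $u\perp S$ requires $(y_i,y_j)=\lambda_{ij}(\dot x_i,\dot x_j)$. Connectedness forces $y$ to be parallel to $\dot q$, so the tree is in case 1.

### C. A Tree That Needs Locking

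Take two planar robots and a unit vector $a$. Use the leaves $x_1$, $x_2$, $a\cdot(x_1+x_2)$ and $a\cdot(x_1-x_2)$, all with unit metrics. Then

$$M=\operatorname{diag}(I+2aa^\top,\ I+2aa^\top).$$

The two vector leaves are not adjacent, but each scalar leaf is adjacent to both. The tree is in case 3, so all four cases occur. Giving the two scalar leaves unequal weights couples the blocks and moves the tree to case 2.

## VII. Conclusions

Under (A1)–(A3) and with position-dependent metrics, the cost of enforcing CLF constraints at the leaves is decided by ranks and a coupling graph. Lovász's partition condition characterizes exact reproduction of regular references. A weaker kinematic condition characterizes approximation of all references, and inertial coupling decides whether the sharp rate for regular references is $L^{-3}$ or $L^{-1}$.

Some cases are not settled here. For references that cross irregular states, such as those where a scalar leaf reverses direction, we prove only the $O(L^{-1})$ bound. We do not treat velocity-dependent metrics, including the collision metrics of [3]. The positive results use nominal forces planned with knowledge of the whole tree, and we do not determine what time-invariant nominal controllers can achieve from their own leaf states alone.
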